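# A CONVERSE TO ROBINSON'S STABILITY THEOREM FOR MIXED SYSTEMS OF ABSTRACT LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Call a class of continuous functions on an open subset of $\mathbb R^n$ *stable* if, for every finite system of inequalities $h(x)\ge b$ and $h(x)\le b$ drawn from it, the Slater condition implies lower semicontinuity of the feasible set under right-hand side perturbations. We prove that, in a stable class which locally separates points, a continuous family of distinct level sets has at most $n$ parameters. If it has $n$ parameters and $n\ge3$, then near each point of these level sets a single homeomorphism turns the level sets of all non-constant functions of the class into hyperplanes. No smoothness is assumed, and both numerical restrictions are sharp. We then determine all increasing positively homogeneous functions $p>0$ on the open orthant for which the class $p(a_1x_1,\dots,a_nx_n)$ is stable. Except for an explicit family of functions of two monomials, their inequalities are linear in monomial coordinates, one of which may be replaced by its logarithm. Outside that family, the strong Slater condition gives metric regularity of every semi-infinite system under relative perturbations of all the coefficients.

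**Key words:** *stability, inequality systems, abstract convexity, monotonic analysis, max-type functions, Slater condition, metric regularity*

**Mathematics Subject Classification:** *90C31, 90C34, 52A01, 51H10*

## 1 Introduction

For a linear inequality system, one strictly feasible point guarantees that the whole feasible set is stable. This is part of Robinson's theorem [14], and [5] develops it for semi-infinite systems. Abstract convexity [16] replaces the linear functions by other classes of elementary functions, so it is natural to ask which classes keep this property. López, Rubinov and Vera de Serio [12] studied min-type functions. López and Vera de Serio [13] showed that, for consistent max-type systems $\{\max_i a_{ti}x_i\ge b_t,\ t\in T\}$, the strong Slater condition is equivalent to lower semicontinuity of the feasible set mapping, although the convexity used by Robinson is absent.

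All the inequalities in [13] point the same way. Finite systems of this kind cannot distinguish one positively homogeneous function from another, because a solution with positive left-hand sides becomes strict when it is multiplied by $\lambda>1$. Linear systems may contain inequalities of both senses, and so do the feasible sets of monotonic optimization [18]. Such *mixed* systems behave differently. For instance,

$$\max\{x_1,x_2\}\ge1,\qquad \max\{x_1,x_2/2\}\le1 \tag{1.1}$$

has the Slater point $(1/2,3/2)$ and the solution $(1,1/2)$. But after any increase of the first right-hand side, every solution has $x_2>1$.

The main objective of this paper is to find out when a class of functions satisfies Robinson's theorem for all its finite mixed systems. We call such a class *stable*. Theorem 4.4 concerns stable classes of continuous functions that locally separate points. It shows that a continuous family of their level sets cannot have more parameters than the family of hyperplanes. If it has as many, and $n\ge3$, the class is linear up to a homeomorphism near every point of those level sets.

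For the classes $p(a_1x_1,\dots,a_nx_n)$ of monotonic analysis, with $p$ positive, increasing and positively homogeneous on the open orthant, the answer is global and needs no further hypothesis. Theorem 5.1 lists all the stable ones. When $p$ is symmetric and $n\ge3$, only constant multiples of $\mu_r^{\theta}\mu_0^{1-\theta}$ remain, where $\mu_r$ is a power mean of finite order and $\mu_0$ is the geometric mean. The max-type and min-type classes are unstable limits of this family.

We know of no earlier converse of this kind. For a single function, Zang and Avriel [20] related lower semicontinuity of level sets to the absence of non-global local minima. The closest geometric results are the embedding theorems of Doignon [4], Cantwell and Kay [2] and Groh [7]. They start from incidence axioms, including a line through any two points. Here the incidence structure has to be derived from stability, and many pairs of points lie on no line. For smooth non-degenerate families of hypersurfaces, a differential criterion for linearizability goes back to Hachtroudi [8]. It does not apply to functions that are merely continuous.

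The paper is organized as follows. Section 2 contains notation and three classical tools. Section 3 constructs a dimension theory for the solution sets of equations in a stable class. Section 4 proves the linearization theorem, and Section 5 gives the classification. Section 6 deduces metric regularity and error bounds for semi-infinite systems.

## 2 Notation and Preliminary Results

We use the following notation:

- $\|\cdot\|$ is the $l^\infty$-norm, $\mathbf 1=(1,\dots,1)$, and $\mathbb R^n_{++}$ is the open positive orthant;
- $x^\beta:=\prod_i x_i^{\beta_i}$ for $x\in\mathbb R^n_{++}$ and $\beta\in\mathbb R^n$;
- the *sign* of a real number is $-$, $0$ or $+$;
- $H_k$ is singular homology with coefficients in $\mathbb Z_2$;
- $X\subset\mathbb R^n$ is open, $\mathcal L$ is a class of continuous real functions on $X$, and $\mathcal G:=\{\pm h-b: h\in\mathcal L,\ b\in\mathbb R\}$.

The class $\mathcal L$ *locally separates points* if each point of $X$ has a neighborhood in which any two points are distinguished by some $h\in\mathcal L$. A *mixed system* is a system $\{g_t(x)\ge0,\ t\in T\}$ with $g_t\in\mathcal G$. For finite $T$, a *Slater point* is a point at which every $g_t$ is positive.

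**Definition 2.1.** The class $\mathcal L$ is *stable* if, for every finite mixed system with a Slater point, the mapping $c\mapsto\{x\in X: g_t(x)\ge c_t,\ t\in T\}$ is lower semicontinuous in the sense of Berge at $c=0$.

Stability is equivalent to the following condition.

> **(S)** If finitely many functions of $\mathcal G$ are all positive at some point, and are non-negative at $x$, then they are all positive at points arbitrarily close to $x$.

Indeed, stability gives (S) by taking $c=\varepsilon\mathbf 1$, and the converse holds because a Slater point survives small perturbations. When checking (S), only the functions that vanish at $x$ matter. Moreover, (S) depends only on the signs of the functions, and it is unaffected by composing the class with a continuous open surjection.

Let $I$ be an open interval containing $0$, let $n\ge3$, and let $\Gamma:I^n\to\mathbb R$ be continuous and strictly monotone in each variable. A set $J$ of variables is *separable* if the preorder that $\Gamma$ induces on $I^J$ does not depend on the values of the other variables. We use two published results.

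- Gorman [6]: if $J$ and $J'$ are separable and $J\cap J'$, $J\setminus J'$, $J'\setminus J$ are non-empty, then the union and the symmetric difference of $J$ and $J'$ are separable.
- Debreu [3]: if all sets of variables are separable, then $\Gamma$ is a strictly increasing function of a sum $\sum_j\phi_j(u_j)$ with continuous $\phi_j$.

**Lemma 2.2.** *If the complement of $\{i\}$ is separable for $i=2,\dots,n$, then $\Gamma$ has the same level sets as a sum $\sum_j\phi_j(u_j)$, where the $\phi_j$ are continuous and strictly monotone and vanish at $0$.*

*Proof.* Symmetric differences show that all pairs in $\{2,\dots,n\}$ are separable, and unions show that $\{2,\dots,n\}$ is separable. Intersections of separable sets are clearly separable, so Debreu's theorem applies. □

**Lemma 2.3.** *Let $\phi_1,\phi_2,\phi_1',\phi_2'$ be continuous strictly monotone functions on $I$ that vanish at $0$. If $\phi_1(u_1)+\phi_2(u_2)$ and $\phi_1'(u_1)+\phi_2'(u_2)$ have the same level sets, then $(\phi_1',\phi_2')=\lambda(\phi_1,\phi_2)$ for some $\lambda\neq0$.*

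*Proof.* The second sum is a function $\omega$ of the first, and $\omega$ is continuous because the first sum is an open map. We have $\omega(v+w)=\omega(v)+\omega(w)$ on $\phi_1(I)\times\phi_2(I)$. Hence $\omega$ is linear on both intervals. □

Given an open set $\mathcal P$ of affine hyperplanes, call an affine line *admissible* if it lies in a member of $\mathcal P$. The admissible lines form an open set, and each is an intersection of $n-1$ members of $\mathcal P$. The next lemma is a case of Shiffman's local form of the fundamental theorem of projective geometry [17].

**Lemma 2.4.** *Let $\Theta:V\to V'$ be a homeomorphism between connected open subsets of $\mathbb R^n$, $n\ge2$. Let $\mathcal P$ be an open set of hyperplanes that meet and cover $V$. If each $\Theta(\Pi\cap V)$, $\Pi\in\mathcal P$, is a hyperplane section of $V'$, then $\Theta$ is projective.*

*Proof.* The map $\Theta$ sends admissible lines into lines. Given $x\in V$, take an admissible line through $x$, and a member $\Pi$ of $\mathcal P$ that crosses it at another point of $V$. Near that point choose $n+1$ points in general position in $\Pi$. The lines joining them to points near $x$ are admissible.

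Send $\Pi$ and its image hyperplane to infinity. Near $x$, the map $\Theta$ now takes lines with $n+1$ fixed directions to lines with $n+1$ fixed directions. Any $n$ of the image directions are independent, because $\Theta$ is open. We may therefore assume that both sets of directions consist of the coordinate axes and $\mathbf 1$. Then $\Theta_i$ depends only on $x_i$. The increment $\Theta_i(x_i+s)-\Theta_i(x_i)$ is the same for all $i$, so it depends only on $s$, and $\Theta$ is affine near $x$. Thus the original map is locally projective, and $V$ is connected. □

## 3 Solution Sets in a Stable Class

In this section and the next, $\mathcal L$ is stable and locally separates points.

Fix $x_0\in X$ and a closed ball $D\subset X$, centered at $x_0$, whose points are separated by $\mathcal L$. By compactness, there is a finite set $G_0\subset\mathcal G$ of functions that are positive at $x_0$ and whose minimum is negative on $\operatorname{bd}D$. Put

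$$W:=\{x\in D: g(x)>0,\ g\in G_0\}.$$

A *cell* is a subset of $W$ defined by finitely many further inequalities $g>0$, $g\in\mathcal G$. Cells are open, and the same compactness argument shows that they form a base of $W$. A *flat* is a non-empty subset of $W$ defined by finitely many equations $g=0$, $g\in\mathcal G$. In particular, $W$ is a flat.

The passage from connectedness to acyclicity in the next lemma follows a pattern familiar in topological convexity [19].

**Lemma 3.1.** *The intersection of a flat and a cell is connected. Every non-empty cell is acyclic.*

*Proof.* Such an intersection is an increasing union of compact sets $K=\{x\in D:\gamma(x)\ge0\}\subset\operatorname{int}D$, where $\gamma$ is a minimum of finitely many functions of $\mathcal G$. Suppose that $K$ splits into disjoint non-empty compact sets $K_1,K_2$.

Take $x\in K_1$, and an open set $O\supset K_2$ with $\operatorname{cl}O\subset\operatorname{int}D\setminus K_1$. For some $\varepsilon>0$ we have $\gamma<-\varepsilon$ on $\operatorname{bd}O$. Thus $K':=\{y\in O:\gamma(y)\ge-\varepsilon\}$ is compact and non-empty. Choose $h_1,\dots,h_r\in\mathcal L$ such that $\nu(y):=\max_j|h_j(y)-h_j(x)|$ is positive on $K'$, and let $\bar y$ minimize $\nu$ on $K'$. The mixed system

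$$\gamma(y)\ge-\varepsilon,\qquad \nu(y)\le\nu(\bar y)$$

has the Slater point $x$ and the solution $\bar y$. By (S), it has a Slater point in $O$. This contradicts the choice of $\bar y$, and proves connectedness.

Now let $k\ge1$, and assume that the reduced homology of every non-empty cell vanishes in degree $k-1$. For a cell $V$, a function $h\in\mathcal L$ and numbers $b<b'$, the Mayer–Vietoris sequence shows that $H_k(V)$ is generated by the images of $H_k(V\cap\{h<b'\})$ and $H_k(V\cap\{h>b\})$.

A $k$-cycle in a cell $U$ lies in a cell $V$ with compact closure in $U$. By compactness and separation of points, finitely many splittings of the above kind cut $V$ into cells so small that each lies in a ball contained in $U$. Hence the cycle bounds in $U$. □

The next result shows that level sets in a stable class intersect as the pseudo-hyperplanes of oriented matroid theory do [1]. We write $H_k(U|L):=H_k(U,U\setminus L)$.

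**Proposition 3.2.** *For each flat $L$ there is an integer $m(L)\ge0$ such that the following statements hold.*

*(a) Condition (S) holds with $L$ in place of $X$.*

*(b) For each cell $U$ meeting $L$, the group $H_k(U|L)$ is $\mathbb Z_2$ if $k=m(L)$ and is zero otherwise. Inclusions between such cells induce isomorphisms.*

*(c) If $g\in\mathcal G$ vanishes at some but not all points of $L$, then $g$ takes both signs on $L$ near each of these zeros, and $m(L\cap\{g=0\})=m(L)+1$.*

*Proof.* The flat $W$ satisfies (a) and (b) with $m(W)=0$. By induction on the number of equations, it suffices to assume (a) and (b) for $L$, and to prove (c) together with (a) and (b) for $L':=L\cap\{g=0\}$. We may suppose that $g$ is positive somewhere on $L$.

Let $U$ be a cell meeting $L'$, and put $U^\pm:=U\cap\{\pm g>0\}$. By (a), $U^+$ meets $L$. Excision and the triple $(U,U\setminus L',U\setminus L)$ give the natural exact sequence

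$$\cdots\to H_k(U^+|L)\oplus H_k(U^-|L)\to H_k(U|L)\to H_k(U|L')\to\cdots \tag{3.1}$$

Suppose that $g\ge0$ on $L$. Then (b) and (3.1) give $H_*(U|L')=0$. This is also true for cells that miss $L'$. By the relative Mayer–Vietoris sequence it holds for finite unions of cells, and hence for all open subsets of $W$, since chains have compact support. Apply it to $W$ and to $W\setminus\{x\}$, where $x\in L'$. The triple $(W,W\setminus\{x\},W\setminus L')$ yields $H_n(W|\{x\})=0$, which is false.

Thus $g$ is negative somewhere on $L$, and by (a) the cell $U^-$ also meets $L$. In degree $m(L)$, the first map displayed in (3.1) is the sum $\mathbb Z_2^2\to\mathbb Z_2$. Therefore $H_*(U|L')$ is concentrated in degree $m(L)+1$, where it is naturally isomorphic to the kernel of that sum. This proves (c), and (b) for $L'$.

Finally, let $g_1,\dots,g_r$ be positive at $y\in L'$ and non-negative at $x\in L'$. By (c), both signs of $g$ occur on $L\cap\{\min_i g_i>0\}$. By (a), both occur on $U\cap L\cap\{\min_i g_i>0\}$ for every cell $U\ni x$. This set is connected, so it meets $L'$. This proves (a) for $L'$. □

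Open subsets of $\mathbb R^n$ have no homology in degrees $\ge n$, so $m(L)\le n$. Define $\dim L:=n-m(L)$. Flats of dimensions $1$ and $n-1$ are called *lines* and *hyperflats*. Functions $g_1,\dots,g_r\in\mathcal G$ are *independent* if all $2^r$ patterns of strict signs occur in $W$. Independence persists under small perturbations.

**Corollary 3.3.**

*(i) A proper subflat has smaller dimension. The flats of dimension $0$ are the points.*

*(ii) The functions $g_1,\dots,g_r$ are independent if and only if their common zeros in $W$ form a flat of dimension $n-r$.*

*(iii) A flat $L$ is a connected topological manifold of dimension $\dim L$. A function of $\mathcal G$ that is non-constant on a line maps it homeomorphically onto an open interval.*

*(iv) A function of $\mathcal G$ that is not identically zero takes both signs near each of its zeros in $X$. Two functions of $\mathcal G$ that define the same hyperflat have the same zeros in $X$.*

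*Proof.* (i) The first assertion follows from (c). A flat with two points has a proper subflat through either of them. Hence every point is a flat, and its dimension is $0$ by (b).

(ii) Put $L_j:=W\cap\{g_1=\dots=g_j=0\}$. If $\dim L_r=n-r$, each equation cuts properly. Starting in $L_r$, use (c) to make successively smaller moves in $L_{r-1},\dots,L_0$, giving $g_r,\dots,g_1$ any prescribed strict signs. Conversely, if $g_j,\dots,g_r$ take all strict patterns on $L_{j-1}$, then Lemma 3.1 shows that $L_j$ is non-empty and that $g_{j+1},\dots,g_r$ take all strict patterns on it. So each equation cuts properly.

(iii) Given $x\in L$, define $L$ by $m(L)$ equations, and add equations until $n$ functions have $x$ as their only common zero in $W$. By (ii), the equations $g_i=c_i$ have exactly one solution in $W$ for every small $c$. By invariance of domain, $(g_1,\dots,g_n)$ is a chart near $x$, and in this chart $L$ is a coordinate subspace. A non-constant function of $\mathcal G$ on a line is injective by (i).

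(iv) By (S), the function does not vanish on a neighborhood of any of its zeros. The first assertion then follows from (c), with $W$ constructed around that zero.

Now let $g,g'$ define the same hyperflat. Its two sides are connected, so after a change of sign $g$ and $g'$ have the same sign throughout $W$. By (S), they never have strictly opposite signs in $X$. By the first assertion, neither can vanish where the other does not. □

## 4 Linearization of a Stable Class

**Definition 4.1.** A *$k$-parameter family of level sets* is a continuous function $\varphi:X\times A\to\mathbb R$, with $A\subset\mathbb R^k$ open and non-empty, such that each $\varphi_a:=\varphi(\cdot,a)$ belongs to $\mathcal G$ and the sets $\{\varphi_a=0\}$ are non-empty, different from $X$ and pairwise distinct.

Fix such a family, and a pair $(x_0,a_1)$ with $\varphi(x_0,a_1)=0$. Construct $W$ around $x_0$. By Corollary 3.3(iv), after shrinking $A$ around $a_1$, the sets $Z_a:=W\cap\{\varphi_a=0\}$ are pairwise distinct hyperflats.

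Suppose that a line $\Lambda$ meets $Z_a$ in exactly one point. Then $\varphi_a$ is strictly monotone on $\Lambda$ and changes sign there. For $a'$ near $a$, the function $\varphi_{a'}$ is therefore monotone on $\Lambda$ in the same sense, and its unique zero on $\Lambda$ depends continuously on $a'$.

A *frame* for $Z_a$ consists of lines $\Lambda_1,\dots,\Lambda_n$ with $\Lambda_i\cap Z_a=\{q_i\}$, and functions $g_2,\dots,g_n\in\mathcal G$, such that $g_j$ vanishes on every $\Lambda_i$ with $i\ne j$, but not at $q_j$.

Frames exist with any prescribed $q_1\in Z_a$. Choose $g_2,\dots,g_n$ so that $q_1$ is their only common zero in $Z_a$. For small $\varepsilon>0$ take, inside $W$,

$$\Lambda_1=\{g_2=\dots=g_n=0\},\qquad \Lambda_j=\{g_j=\varepsilon,\ g_i=0\text{ for }i\ne j\}\quad(j\ge2). \tag{4.1}$$

**Lemma 4.2.** *Given a frame for $Z_a$, let $q_i(a')$ be the point of $\Lambda_i\cap Z_{a'}$, for $a'$ near $a$. A flat containing $r$ of the points $q_1(a'),\dots,q_n(a')$ has dimension at least $r-1$. Moreover, $k\le n$. If $k=n$, the map $a'\mapsto(q_i(a'))_i$ is a local homeomorphism at $a$ into $\prod_i\Lambda_i$.*

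*Proof.* For $a'$ near $a$ we have $g_j(q_j(a'))\ne0$. Cut the flat successively by $g_j=0$, where $j$ runs through all but the smallest of the $r$ indices. Each cut is non-empty and proper, which proves the first assertion. Two distinct hyperflats therefore cannot contain the same $n$ points $q_i(a')$. Hence the map is continuous and injective near $a$, and invariance of domain gives the rest. □

**Lemma 4.3.** *Let $k=n\ge3$, and let $K\subset Z_a$ be a flat of dimension $n-2$. There is a continuous injective curve $a(\tau)$, defined near $0$, such that $a(0)=a$ and any two of the hyperflats $Z_{a(\tau)}$ intersect exactly in $K$. If $x\in Z_a\setminus K$, every $x'$ near $x$ lies on exactly one $Z_{a(\tau)}$, and $\tau$ depends continuously on $x'$.*

We call this family the *pencil* about $K$.

*Proof.* In (4.1), take $q_1\in K$ and choose $g_n$ with $K=Z_a\cap\{g_n=0\}$. Then $q_1,\dots,q_{n-1}\in K$. Keep these points fixed and move $q_n$ along $\Lambda_n$. Lemma 4.2 gives the curve and shows that $\dim(Z_{a(\tau)}\cap K)\ge n-2$. So every member contains $K$, and by dimension two members meet only in $K$.

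Take a line that meets $Z_a$ only at $x$. For small $\tau$, its intersection with $Z_{a(\tau)}$ moves continuously and injectively, and so passes from one side of $x$ to the other. Hence $\varphi(x,a(\tau_0))$ and $\varphi(x,a(-\tau_0))$ have opposite signs for a small $\tau_0>0$. The same holds at every $x'$ near $x$, so $\varphi(x',a(\tau))=0$ for some $\tau\in[-\tau_0,\tau_0]$. This $\tau$ is unique because $x'\notin K$, and it is continuous in $x'$ by compactness. □

**Theorem 4.4.** *Let $\mathcal L$ be a stable class of continuous functions on an open set $X\subset\mathbb R^n$ that locally separates points. Let $\varphi$ be a $k$-parameter family of its level sets. Then $k\le n$.*

*If $k=n\ge3$ and $\varphi(x_0,a_1)=0$, there is a homeomorphism $\Phi$ from a neighborhood $V$ of $x_0$ onto an open convex subset of $\mathbb R^n$ with the following property: for every non-constant $h\in\mathcal L$, each non-empty set $V\cap\{h=b\}$ is mapped onto a hyperplane section of $\Phi(V)$. The hyperplanes obtained include an open family that covers $\Phi(V)$.*

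*Proof.* The bound is in Lemma 4.2. Let $k=n\ge3$.

*Step 1. A hyperflat at infinity.* Take a frame for $Z_1:=Z_{a_1}$ with $q_1=x_0$. For $j\ge2$, Lemma 4.2 gives $a_j$ such that $Z_j:=Z_{a_j}$ contains all the $q_i$ except $q_j$. The functions $h_j:=\varphi_{a_j}$, $1\le j\le n$, cut properly in succession, so they are independent. The *axes* $\ell_j:=\bigcap_{i\ne j}Z_i$ are lines through $x_0$, and $q_j\in\ell_j$.

Choose $a_0$ close to $a_1$ such that $Z_{a_0}$ contains $x_0$, misses $q_2,\dots,q_n$, and does not contain $\ell_1$. Then $\varphi_{a_0}$ is non-constant on each axis. For small $\varepsilon>0$, the hyperflat

$$Z_\infty:=W\cap\{\varphi_{a_0}=\varepsilon\}$$

misses $x_0$ and meets each $\ell_j$ in a single point $e_j$.

Let $Z_j^\tau$ be the pencil about $Z_j\cap Z_\infty$ with $Z_j^0=Z_j$. For $x$ near $x_0$, define $u_j(x)$ by $x\in Z_j^{u_j(x)}$. Since independence persists under small perturbations, $u=(u_1,\dots,u_n)$ is injective near $x_0$. It identifies a neighborhood $B$ of $x_0$, disjoint from $Z_\infty$, with a cube $I^n$. Each segment of $B$ in the $i$-th coordinate direction lies on a line through $e_i$.

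*Step 2. Parallel classes.* The lines

$$\Lambda_1:=\ell_1,\qquad \Lambda_j:=Z_\infty\cap\bigcap_{i\ne1,j}Z_i\quad(j\ge2),$$

with the functions $h_2,\dots,h_n$, form a new frame for $Z_1$. Its points are $x_0,e_2,\dots,e_n$. We use $h_1$ as a coordinate on each of these lines. By Lemma 4.2, the members of the family near $Z_1$ can be written as $Z(c,s)$, where $c$ and $s=(s_2,\dots,s_n)$ are the coordinates of their intersections with the frame.

Restrict to $|c|,|s_j|\le\delta$, with $\delta$ small. Then $e_1\notin Z(c,s)$. Also, the defining function of $Z(c,s)$ has the sign of $h_1-c$ on $\Lambda_1$, and the sign of $h_1-s_j$ on $\Lambda_j$.

For $c\ne c'$, the flat $Z(c,s)\cap Z(c',s)\cap Z_\infty$ contains $n-1$ frame points, so it has dimension $n-2$. Thus $Z(c,s)$ and $Z(c',s)$ have the same intersection with $Z_\infty$, and they meet nowhere else.

The defining functions of $Z(\delta,s)$ and $Z(-\delta,s)$ have opposite signs at $x_0$. After shrinking $B$, this holds on $B$ for all $s$. Consequently, there is a unique continuous function $\Gamma_s$ on $B$ such that $x\in Z(\Gamma_s(x),s)$. It has two properties.

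**(P1)** *$\Gamma_s$ is strictly monotone in $u_1$. For $i\ge2$, it is strictly monotone in $u_i$ if $s_i\ne0$, and independent of $u_i$ if $s_i=0$.*

Indeed, a hyperflat through $x$ contains the $i$-th coordinate line through $x$ if it contains $e_i$. Otherwise it meets that line only at $x$. For $i\ge2$, we have $e_i\in Z(c,s)$ exactly when $s_i=0$. The sense of monotonicity is constant by continuity.

**(P2)** *Let $s$ and $s'$ differ only in the coordinate $i$, and let $x,x'\in B$ satisfy $u_i(x)=u_i(x')$. Then $\Gamma_s(x)=\Gamma_s(x')$ if and only if $\Gamma_{s'}(x)=\Gamma_{s'}(x')$.*

To see this, put $Z=Z(\Gamma_s(x),s)$, $Z'=Z(\Gamma_{s'}(x),s')$ and $Q=Z_i^{u_i(x)}$. Since $e_1\in Q$, both $Z\cap Q$ and $Z'\cap Q$ have dimension $n-2$. Their intersection contains the $n-2\ge1$ common frame points on the lines $\Lambda_j$, $j\ne1,i$, which lie in $Z_\infty$. It also contains $x\notin Z_\infty$. Its dimension is therefore at least $n-2$, so $Z\cap Q=Z'\cap Q$. This proves (P2).

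*Step 3. Additivity.* Suppose that all $s_j\ne0$. Fix $i\ge2$, and apply (P2) with $s_i'=0$. By (P1), the equality of $\Gamma_s$ at two points with a common $i$-th coordinate does not depend on the value of that coordinate. By continuity, neither does the sign of the difference. Lemma 2.2 now shows that $\Gamma_s$ has the level sets of a sum $\sum_j\phi_j^s(u_j)$. Normalize this sum by $\phi_1^s(\bar u)=1$, for a fixed $\bar u\in I\setminus\{0\}$.

By (P2), the level sets of $\Gamma_s$ in the $(u_1,u_j)$-plane through $x_0$ depend only on $s_j$. By Lemma 2.3, so does the pair $(\phi_1^s,\phi_j^s)$. Taking $j=2$ and $j=3$, we see that $\phi_1^s$ does not depend on $s$ at all. Hence $\Gamma_s$ has the level sets of

$$\phi_1(u_1)+\sum_{j\ge2}\phi_j(u_j;s_j). \tag{4.2}$$

*Step 4. An open family of hyperplanes.* Fix $\bar s$ with $0<|\bar s_j|<\delta$ and $\bar s_2>0>\bar s_3$. The defining function of $Z(0,\bar s)$ has opposite signs at $e_2$ and $e_3$, so it vanishes somewhere on the connected set $Z_1\cap Z_\infty$. Therefore the flat $K:=Z(0,\bar s)\cap Z_1$, which contains $x_0$, meets $Z_\infty$ in a flat of dimension $n-3$.

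The pencil about $K$ through $Z(0,\bar s)$ has the form $Z(0,s(\tau))$. Its members meet only in $K\subset Z_1$, so each $s_j(\tau)$ is injective for small $\tau$. Its values thus cover a neighborhood of $\bar s_j$.

Let $x\in Z_1\cap B=\{u_1=0\}$. The hyperflat $Z(c,s(\tau))$ through $x$ cuts $Z_1$ in a flat of dimension $n-2$ that contains both $K\cap Z_\infty$ and $x$. There is only one such flat. Hence the level sets of $\sum_{j\ge2}\phi_j(u_j;s_j(\tau))$ do not depend on $\tau$. This sum has at least two terms, so Lemma 2.3 gives

$$\phi_j(\cdot\,;s_j)=\lambda_j(s_j)\,\phi_j(\cdot\,;\bar s_j)\qquad\text{for }s_j\text{ near }\bar s_j.$$

Use the coordinates $z_1=\phi_1(u_1)$ and $z_j=\phi_j(u_j;\bar s_j)$, in which $B$ is an open box. By (4.2), for $(c,s)$ near $(0,\bar s)$,

$$Z(c,s)\cap B=\Big\{z\in B: z_1+\sum_{j\ge2}\lambda_j(s_j)z_j=\gamma(c)\Big\},$$

where $\gamma(c)$ is the first coordinate of $Z(c,s)\cap\ell_1$. This hyperplane depends continuously on $(c,s)$, because $\varphi$ is continuous. The dependence is injective, because by Proposition 3.2(c) distinct hyperflats share no non-empty relatively open subset. By invariance of domain, we obtain an open set $\mathcal P$ of affine hyperplanes, one of them through $x_0$, each of which agrees in $B$ with a hyperflat.

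*Step 5. All other level sets.* We continue in the coordinates $z$. Choose a cell $U\subset B$ that contains $x_0$ and is covered by $\mathcal P$. An admissible affine line meeting $B$ agrees there with a flat of dimension one. So a hyperflat that contains two of its points in $B$ contains its whole intersection with $B$.

Let $Z$ be any hyperflat, and let $x\in Z\cap U$. Choose $\Pi\in\mathcal P$ through $x$ with $\Pi\cap B\not\subset Z$. Then $C:=Z\cap\Pi\cap B$ is a manifold of dimension $n-2\ge1$. It contains the intersection with $B$ of the affine line through any two of its points. Thus $C$ is the intersection of $B$ with an affine subspace of dimension $n-2$.

Take $x'\in C\setminus\{x\}$. By Proposition 3.2(c), there is $w\in Z\setminus\Pi$ as close to $x'$ as we wish. The affine lines joining $w$ to the points of $C$ near $x$ are then admissible, so their intersections with $B$ lie in $Z$. They cover a neighborhood of $x$ in the hyperplane spanned by $C$ and $w$. Since $Z$ is an $(n-1)$-manifold, invariance of domain shows that $Z$ coincides with this hyperplane near $x$.

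The connected set $Z\cap U$ is therefore an open subset of a single hyperplane. Let $V\subset U$ be a convex open neighborhood of $x_0$. Then $Z\cap V$ is open and closed in a hyperplane section of $V$, so it is empty or equal to that section. By Corollary 3.3(iv), this covers all the level sets in the statement. Take $\Phi=z$. □

## 5 Stability of Systems Involving Increasing Homogeneous Functions

A *kernel* is a function $p:\mathbb R^n_{++}\to\mathbb R_{++}$ such that $x\le y$ implies $p(x)\le p(y)$, and $p(\lambda x)=\lambda p(x)$ for $\lambda>0$. It is *stable* if the class

$$\langle a,x\rangle_p:=p(a_1x_1,\dots,a_nx_n),\qquad a\in\mathbb R^n_{++},$$

is stable. In logarithmic variables, this means that the translates of

$$f(\xi):=\log p(e^{\xi_1},\dots,e^{\xi_n})$$

form a stable class. The function $f$ is $1$-Lipschitz, and $f(\xi+s\mathbf 1)=f(\xi)+s$. The *rank* of $p$ is the codimension of the largest linear subspace along which $f$ is invariant. Equivalently, it is the least number of monomials of which $p$ is a function.

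**Theorem 5.1.** *A kernel $p$ is stable if and only if it has one of the following forms.*

*(A) There are linearly independent $\beta_1,\dots,\beta_m\in\mathbb R^n$ and real numbers $c_0,\dots,c_m$ such that $p(x)-1$ has everywhere the sign of*

$$c_0+c_1x^{\beta_1}+\dots+c_{m-1}x^{\beta_{m-1}}+c_m\,\omega(x^{\beta_m}), \tag{5.1}$$

*where $\omega$ is either the identity or the logarithm.*

*(B) $p(x)=x^\alpha\exp\psi(\log x^\beta)$, where $\alpha,\beta$ are linearly independent and $\psi:\mathbb R\to\mathbb R$ is strictly convex or strictly concave.*

*A stable kernel whose rank is not two has form (A) and is real analytic.*

Up to a monomial change of variables, the functions in (A) are of the implicit type introduced in production theory by Hanoch [9]. The proof below uses the correspondence between commutative algebras and commutative projective actions with an open orbit, an idea found in [10, 11].

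*Proof.* ($\Leftarrow$) In case (A), complete the $\beta_k$ to a basis and put

$$\Psi(\xi):=\big(e^{\beta_1\cdot\xi},\dots,e^{\beta_{m-1}\cdot\xi},\ \omega(e^{\beta_m\cdot\xi}),\ \beta_{m+1}\cdot\xi,\dots,\beta_n\cdot\xi\big). \tag{5.2}$$

This is a diffeomorphism onto an open convex set, and it turns translations into affine maps. Each function $f(\xi+a)-b=f(\xi+a-b\mathbf 1)$ has the sign of an affine function of $\Psi(\xi)$. Moving along segments gives (S).

In case (B), it suffices to consider the planar class $y+\psi(u+a)$. The constraints active at $(u_0,y_0)$ are $\pm(y-y_0+\gamma_a(u))\ge0$, where $\gamma_a(u):=\psi(u+a)-\psi(u_0+a)$. They have a strict solution with abscissa $u$ exactly when $\gamma_a(u)>\gamma_{a'}(u)$ for all $a$ occurring with $+$ and all $a'$ occurring with $-$. By strict convexity or concavity, this condition depends only on the sign of $u-u_0$. We can therefore take $u$ arbitrarily close to $u_0$, and then $y$ close to $y_0$. This gives (S).

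($\Rightarrow$) Let $m$ be the rank, and factor out the largest subspace along which $f$ is invariant. We may then regard $f$ as a Lipschitz function on $\mathbb R^m$ such that $f(\xi+sv)=f(\xi)+s$ for some vector $v$. Its group of periods is closed and contains no line, so it is discrete. Hence its translates locally separate points.

The set $\Sigma:=\{f=0\}$ is a graph in the direction $v$, so it is connected. A translation that preserves $\Sigma$ is a period of $f$. Thus $f(\xi+a)$, with $a$ in any sufficiently small ball, is an $m$-parameter family of level sets.

If $m=1$, then $p$ is a multiple of a monomial, and (A) holds.

If $m=2$, write $f=y+\psi(u)$. Fix a small $h>0$ and any point of the plane. Near this point, $y+\psi(u+h)$ is either injective or constant on the level curve of $f$. In the second case, Corollary 3.3(iv) shows that $\psi(u+h)-\psi(u)$ is constant on $\mathbb R$. This gives a non-zero period of size $O(h)$, which is impossible for $h$ below some $\delta>0$.

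So, for $0<h<\delta$, the function $\psi(u+h)-\psi(u)$ is locally injective, and hence strictly monotone. The second difference $\psi(u+h)-2\psi(u)+\psi(u-h)$ never vanishes on $\mathbb R\times(0,\delta)$, and therefore has constant sign. This gives (B).

Now let $m\ge3$. We proceed in three parts.

*i) An exponential equation for $\Sigma$.* Take the chart $\Phi$ of Theorem 4.4 around $0$. Translations permute the level sets of the class. By Lemma 2.4, $\Phi(\xi+a)=\rho(a)\Phi(\xi)$ for small $\xi$ and $a$, where $\rho(a)\in PGL_{m+1}(\mathbb R)$. A projective map is determined continuously by its values on a projective frame, so $\rho$ is a continuous local homomorphism. Hence $\rho(a)=[\exp M(a)]$, where $M$ is a linear map whose values are commuting traceless matrices.

Write $\Phi(0)=[w_0]$. The map $\xi\mapsto[\exp(M(\xi))w_0]$ has constant rank and is injective near $0$, so it is a local diffeomorphism. Thus $(c,\xi)\mapsto cw_0+M(\xi)w_0$ is a linear isomorphism. Let $\mathcal A$ be the unital algebra generated by the $M(\xi)$. By commutativity, an element of $\mathcal A$ that kills $w_0$ kills every vector. It follows that

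$$\mathcal A=\mathbb R1\oplus M(\mathbb R^m),\qquad\dim\mathcal A=m+1.$$

For each $\zeta\in\Sigma$, the level set $\Sigma-\zeta$ is a hyperplane in the chart. So near $\zeta$, the set $\Sigma$ has an equation

$$E(\xi):=\lambda(\exp M(\xi))=0,\qquad 0\ne\lambda\in\mathcal A^*.$$

Up to a scalar, $\lambda$ is locally constant along $\Sigma$, so a single $\lambda$ serves at all points. Thus $\Sigma$ is a connected component of $\{E=0\}$, and $DE\ne0$ on it.

For all $d$ in a ball about $v$, the Lipschitz property gives $|f(\xi+sd)-f(\xi)|\ge|s|/2$. No such $d$ is tangent to $\Sigma$. After changing the sign of $\lambda$ if necessary,

$$DE(\xi)d=\lambda\big(e^{M(\xi)}M(d)\big)>0\qquad(\xi\in\Sigma,\ d\text{ in this ball}). \tag{5.3}$$

Since $E(\xi-f(\xi)v)=0$, the implicit function theorem shows that $f$ is real analytic.

*ii) The algebra.* The hyperplane $\ker\lambda$ contains no non-zero ideal. Otherwise, take a non-zero element $c1+M(d)$ of such an ideal. Then $d\ne0$, and $e^{sc}E(\xi+sd)=E(\xi)$ for all $s$. So $\Sigma$ would be invariant along $\mathbb Rd$, contrary to the discreteness of the periods.

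The algebra $\mathcal A$ is a product of local algebras with residue field $\mathbb R$ or $\mathbb C$. The exponential is a covering map onto the set $\mathcal U$ of elements whose real residues are positive and whose complex residues are non-zero. Let $C$ be the convex set of elements of $\ker\lambda$ whose real residues are positive. It is open in $\ker\lambda$.

The kernel of a complex residue map is a non-zero ideal of codimension two. It is not contained in $\ker\lambda$, so it meets $\ker\lambda$ in codimension two. Hence $\mathcal U\cap\ker\lambda$ is connected and dense in $C$. By the covering property, it equals $\{e^c\exp M(\xi):c\in\mathbb R,\ \xi\in\Sigma\}$. Now (5.3) gives $\lambda(wM(d))\ge0$ for all $w\in C$ and all $d$ near $v$.

Let $N$ be the subspace on which all real residues vanish, and let $w'\in N\cap\ker\lambda$. Since $C+\mathbb Rw'=C$, we get $\lambda(w'M(d))=0$ for $d$ near $v$, and hence for all $d$. So $w'\mathcal A\subset\ker\lambda$, which forces $w'=0$. Therefore $\dim N\le1$, and

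$$\mathcal A\cong\mathbb R^{m+1}\qquad\text{or}\qquad\mathcal A\cong\mathbb R[\epsilon]/(\epsilon^2)\times\mathbb R^{m-1}.$$

*iii) The formula.* In both cases the exponential is injective, so part ii) gives $\{E=0\}=\Sigma$. The two sides of $\Sigma$ are connected. By (5.3), $E$ and $f$ have the same sign everywhere.

In the first case, $M(\xi)=(\alpha_0\cdot\xi,\dots,\alpha_m\cdot\xi)$. In the second,

$$M(\xi)=\big(\alpha_0\cdot\xi+(\beta_m\cdot\xi)\epsilon,\ \alpha_1\cdot\xi,\dots,\alpha_{m-1}\cdot\xi\big).$$

Put $\beta_k:=\alpha_k-\alpha_0$ for each $\alpha_k$ with $k\ge1$ that occurs. The vectors $\beta_1,\dots,\beta_m$ are independent, because $M(\xi)$ is scalar only for $\xi=0$. In the original variables, $e^{-\alpha_0\cdot\xi}E(\xi)$ is (5.1). □

Let $\mu_r(x):=(\frac1n\sum_ix_i^r)^{1/r}$ for real $r\ne0$, and let $\mu_0$ be the geometric mean.

**Corollary 5.2.** *For $n\ge3$, the stable symmetric kernels are exactly*

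$$p=c\,\mu_r^{\theta}\mu_0^{1-\theta},\qquad c>0,\quad r\in\mathbb R\setminus\{0\},\quad-\tfrac1{n-1}\le\theta\le1.$$

*Proof.* Differentiation shows that these functions are increasing exactly in the stated range of $\theta$. They have form (A).

Conversely, let $p$ be stable and symmetric. The largest subspace along which $f$ is invariant is preserved by permutations and does not contain $\mathbf 1$. It is therefore $\mathbf 1^\perp$, which gives $p=c\mu_0$, or it is zero.

In the latter case, Lemma 2.4 shows that permutations are projective in the chart $\Phi$. So $M(\pi\xi)$ and $M(\xi)$ are conjugate for each permutation $\pi$, and the vectors $\alpha_k$ are permuted with their multiplicities. A vector that is not a multiple of $\mathbf 1$ has at least $n$ rearrangements. It has more than $n+1$ unless all but one of its entries agree.

For the second algebra, all the $\alpha_k$ would thus be multiples of $\mathbf 1$. This contradicts the independence of $\beta_1,\dots,\beta_{n-1}$. For the first algebra, the $\alpha_k$ consist of one fixed vector and one orbit of size $n$. So $\{p=1\}$ has an equation $c_0+\mu_0^\kappa\sum_ic_ix_i^r=0$, where $r\ne0$ and $r+\kappa\ne0$ by independence. We have $c_0\ne0$, because $\ker\lambda$ contains no non-zero ideal. Symmetry then gives $c_1=\dots=c_n$, and homogeneity yields the formula with $\theta=r/(r+\kappa)$. □

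The next example shows that neither $n\ge3$ nor $k=n$ can be weakened in Theorem 4.4.

**Example 5.3.** Let $\psi$ be Lipschitz and strictly convex, with a corner. The planar class $y+\psi(u+a)$ is stable, separates points, and has a two-parameter family of level sets. Suppose that a chart straightened these level sets near some point. By invariance of domain, they would give an open family of lines. Part i) of the proof above would then apply and make $\psi$ analytic. So no such chart exists.

For $n\ge3$, take the functions $x_n+\psi(x_1+a)$ together with all linear functions of $x_1,\dots,x_{n-1}$. To verify (S), move the first $n-1$ coordinates along a segment and choose $x_n$ as in case (B). This class separates points and has an $(n-1)$-parameter family of level sets. A straightening chart would restrict, on a plane where $x_2,\dots,x_{n-1}$ are constant, to a straightening chart for the planar class. So none exists.

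## 6 Metric Regularity and Error Bounds

Stability was defined through finite systems and a qualitative property. For kernels whose rank is not two, it implies a quantitative result for arbitrary semi-infinite systems.

We work in logarithmic variables. Fix any index set $T$ and signs $\epsilon_t=\pm1$, and consider the systems

$$\sigma=\{g_t(\xi):=\epsilon_t(f(\xi+a_t)-b_t)\ge0,\ t\in T\},$$

with solution sets $\mathcal F(\sigma)$. We use the extended distance

$$d(\sigma,\sigma'):=\sup_{t\in T}\max\{\|a_t-a_t'\|,|b_t-b_t'|\}.$$

It measures relative perturbations of the original positive coefficients, whereas [13] uses absolute perturbations. The coefficients need not be bounded.

**Theorem 6.1.** *Let $p$ have form (A); in particular, $p$ may be any stable kernel whose rank is not two. For a consistent system $\sigma$, the following statements are equivalent.*

*(i) All systems sufficiently close to $\sigma$ are consistent.*

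*(ii) There is a strong Slater point, that is, a point $\xi^0$ with $\inf_tg_t(\xi^0)>0$.*

*(iii) $\mathcal F$ is lower semicontinuous at $\sigma$.*

*(iv) For each $z\in\mathcal F(\sigma)$ there are $\kappa,\eta>0$ such that*

$$d(y,\mathcal F(\sigma'))\le\kappa\sup_{t\in T}\max\{-g_t'(y),0\}$$

*whenever $\|y-z\|\le\eta$ and $d(\sigma,\sigma')\le\eta$, where the $g_t'$ are the constraints of $\sigma'$.*

*Proof.* We have $|g_t'-g_t|\le2d(\sigma,\sigma')$. Hence (iv) implies (iii), which implies (i). Replacing each $b_t$ by $b_t+\epsilon_t\eta$, with $\eta>0$ small, shows that (i) implies (ii).

To prove that (ii) implies (iv), we apply Robinson's segment argument [15] in the coordinates (5.2). Choose $\eta>0$ with $g_t(\xi^0)\ge4\eta$ for all $t$, and take $y$ and $\sigma'$ as in (iv). Let $\lambda_t$ be the affine function with Lipschitz constant exactly one such that $\lambda_t\circ\Psi$ has the sign of $g_t'$.

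Every $g_t'$ is non-negative on the ball of radius $2\eta$ about $\xi^0$. The image of this ball contains a ball of some radius $\delta>0$ about $\Psi(\xi^0)$. Thus $\lambda_t(\Psi(\xi^0))\ge\delta$ for all $t$.

Let $r\le3\eta$ be the supremum in (iv), and let $L$ be a Lipschitz constant of $\Psi$ on the ball of radius $4\eta$ about $z$. The point $y+\epsilon_tr\mathbf 1$ satisfies the $t$-th constraint of $\sigma'$, so $\lambda_t(\Psi(y))\ge-Lr$. With $s:=Lr/(Lr+\delta)$, it follows that

$$\Psi^{-1}\big((1-s)\Psi(y)+s\Psi(\xi^0)\big)\in\mathcal F(\sigma').$$

All these segments lie in one compact convex subset of $\Psi(\mathbb R^n)$, on which $\Psi^{-1}$ is Lipschitz. Since $s\le Lr/\delta$, the displayed point is within $\kappa r$ of $y$, for a constant $\kappa$ independent of $y$ and $\sigma'$. □
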